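\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qedhere}{\hfill\IEEEQED}

\begin{document}

\title{The Information Spectrum Is the Only Limit Invariant\\ of Aperiodic Stationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An isomorphism invariant of stationary finite-alphabet processes is called a limit invariant if it is the limit of some functions of the $n$-block distributions; no regularity is imposed on these functions. It is proved that the limit invariants of aperiodic processes, ergodic or not, are exactly the functions of the information spectrum that are continuous from above in the increasing convex order. In particular, neither the spectral sup-entropy nor the spectral inf-entropy is a limit invariant. The order comes from a second result: a stationary process on an alphabet $\cX$ is a limit of isomorphic copies of an aperiodic process with sup-entropy below $\log|\cX|$ if and only if the spectrum of the former dominates that of the latter in this order. It is also proved that, when the entropy is replaced by the information spectrum in Ornstein's definition of finitely determined processes, one obtains exactly the mixtures of B-processes with distinct entropies, a class on which the spectrum is a complete invariant.
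\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

For ergodic processes, the role of entropy in the isomorphism problem is described by three theorems. Kolmogorov and Sinai showed that it is an invariant. Ornstein showed that it is a complete invariant of the finitely determined processes \cite{Ornstein70,OrnsteinBook}. Ornstein and Weiss showed that every invariant that can be consistently estimated from a sample path is a function of it \cite{OW07} (see also \cite{GH08}). Other invariants exist in abundance, and the isomorphism relation is not even Borel \cite{FRW11,GK23}, but they cannot be estimated in this way.

For non-ergodic processes, information theory replaces the entropy by the information spectrum, the limiting distribution of the normalized self-information \cite{HV93,HanBook}. Watanabe and Han \cite{WH20} proved that the spectrum is monotone under homomorphisms and hence invariant, which recovers a theorem of \v{S}ujan \cite{Sujan82}. This is the counterpart of the first theorem above. Toward the second, they proved that the spectrum classifies countable mixtures of B-processes with distinct entropies, and they observed that a stronger claim in \cite{Sujan82} fails when two components have the same entropy. Isomorphisms of uncountable mixtures had been studied by Kieffer and Rahe \cite{KR81}.

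Two questions are left by these works. The first is whether some other asymptotic formula in the block distributions gives an invariant that detects what the spectrum misses. The second is whether the assumption of distinct entropies expresses a property of the process that can be stated without the ergodic decomposition.

In this paper we answer both questions for finite alphabets. Our main result determines all invariants of aperiodic stationary processes that have the form
\begin{align} \label{eq:limit}
J(\bX)=\lim_{n\to\infty}J_n(P_{X^n}).
\end{align}
Here the functions $J_n$ are arbitrary, and they may take values in any metric space. We prove that $J$ has this form if and only if it is a function of the information spectrum satisfying a one-sided continuity condition. The condition fails for the optimal rate of fixed-length source coding and for the optimal rate of intrinsic randomness. Thus, for stationary sources, these two rates admit no multi-letter expression of the form \eqref{eq:limit}.

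The relevant side is not given by the pointwise order of spectra, which governs homomorphisms in \cite{WH20}. It is given by the increasing convex order. The reason is our second result, which shows that this order describes the closure of the isomorphism class of an aperiodic process, provided that the alphabet is large enough to carry the process.

Our third result answers the second question. Say that a process is spectrally finitely determined if closeness to it in block distributions and in spectrum forces closeness in the $\bar d$-distance. We prove that these processes are exactly the mixtures, countable or not, of B-processes with distinct entropies.

Several ideas are borrowed. Alternating between isomorphism classes in order to make a formula oscillate is the strategy of \cite{OW07}. Ergodic copies with a prescribed block distribution are supplied by a theorem of Grillenberger and Krengel \cite{GK76}; for non-ergodic processes and codes that need not be invertible, see Kieffer \cite{Kieffer80}. Assembling isomorphisms by measurable selection follows \cite{KR81}.

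Section \ref{sec:prelim} collects the notation and the known results that we use. The main results are stated in Section \ref{sec:main} and proved in Sections \ref{sec:closure}--\ref{sec:limit}. Section \ref{sec:additive} applies them to find all monotone and additive limit invariants, and Section \ref{sec:discussion} contains concluding remarks.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries} \label{sec:prelim}

A {\em process} $\bX=\{X_n\}_{n\in\mathbb Z}$ is always stationary with a finite alphabet, and is identified with its law. The distribution of $(X_1,\ldots,X_n)$ is denoted by $P_{X^n}$. For processes on a common alphabet, $\bY_k\to\bX$ means that all block distributions converge; this makes the processes on an alphabet a compact metrizable space. A {\em homomorphism} is a measure-preserving map that commutes with the shift, and an {\em isomorphism} is a homomorphism that is invertible almost everywhere. A process isomorphic to $\bY$ is called a {\em copy} of $\bY$. A process is {\em aperiodic} if the periodic sequences have probability zero. Logarithms are to base $2$.

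We write the ergodic decompositions as $\bX=\int\bX_\theta\,dw(\theta)$ and $\bY=\int\bY_\xi\,dv(\xi)$, where the parameters range over the ergodic processes themselves. Thus $w$ and $v$ are unique. The entropy rate $H(\bX)$ is upper semicontinuous, and the entropy rate of any mixture is the average of the entropy rates \cite{GrayBook}.

\begin{definition}
The {\em information spectrum} of $\bX$ is
\begin{align*}
F_{\bX}(\tau):=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\Pr\Big(\frac1n\log\frac1{P_{X^n}(X^n)}\le\tau+\gamma\Big).
\end{align*}
The largest and smallest points of its support are the {\em spectral sup-entropy} $\overline H(\bX)$ and the {\em spectral inf-entropy} $\underline H(\bX)$.
\end{definition}

\begin{proposition}[\cite{WH20}; see also \cite{GrayBook}] \label{prop:WH}
We have $F_{\bX}(\tau)=w(\{\theta:H(\bX_\theta)\le\tau\})$, and the distribution of $-\frac1n\log P_{X^n}(X^n)$ converges weakly to $F_{\bX}$. If there is a homomorphism from $\bX$ to $\bY$, then $F_{\bX}\le F_{\bY}$ pointwise.
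\end{proposition}

Let $\cF$ be the set of distribution functions with bounded support in $[0,\infty)$. We write $F_k\to F$ if the convergence is weak and the supports lie in a common bounded interval. In this case $\|F_k-F\|:=\int|F_k-F|\,d\tau\to0$. Recall that $\|F-G\|$ is the minimum of $\E|A-B|$ over couplings of $A\sim F$ and $B\sim G$.

\begin{definition}
For $F\in\cF$ and $t\ge0$, let
\begin{align*}
U_F(t):=\int_t^\infty(1-F(\tau))\,d\tau=\int(\tau-t)_+\,dF(\tau).
\end{align*}
We write $G\preceq F$ if $U_G(t)\le U_F(t)$ for every $t\ge0$. This is the {\em increasing convex order}. We abbreviate $U_{F_{\bX}}$ to $U_{\bX}$.
\end{definition}

\begin{proposition}[Strassen \cite{Strassen65}] \label{prop:Strassen}
If $G\preceq F$, there is a coupling of $A\sim F$ and $B\sim G$ with $\E[A|B]\ge B$.
\end{proposition}

By drawing $\theta$ and $\xi$ independently given their entropies, we see that $F_{\bY}\preceq F_{\bX}$ yields a coupling of $\theta\sim w$ and $\xi\sim v$ such that
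\begin{align} \label{eq:coupling}
\E[H(\bX_\theta)\,|\,\xi]\ge H(\bY_\xi).
\end{align}

For processes on a common alphabet, $\bar d(\bX,\bY)$ is the minimum of $\Pr(X_0\ne Y_0)$ over stationary joinings. It is jointly convex. Together with the ergodic decomposition of an optimal joining, this gives
\begin{align} \label{eq:dbar}
\bar d(\bX,\bY)=\min\E[\bar d(\bX_\theta,\bY_\xi)],
\end{align}
where the minimum is over couplings of $w$ and $v$. The entropy rate is uniformly continuous in $\bar d$. A {\em B-process} is a homomorphic image of an i.i.d.\ process; constant processes are included.

\begin{proposition}[Ornstein theory \cite{OrnsteinBook,ShieldsBook}] \label{prop:Ornstein}
B-processes with equal entropy are isomorphic. Mixing Markov chains of any order are B-processes, and so are $\bar d$-limits of B-processes. If $\bX$ is a B-process and $\bY_k$ are ergodic processes with $\bY_k\to\bX$ and $H(\bY_k)\to H(\bX)$, then $\bar d(\bY_k,\bX)\to0$.
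\end{proposition}

Finally, fix an alphabet $\cX\supseteq\{0,1\}$ and $n\ge2$. Let $\Delta_n$ be the set of distributions on $\cX^n$ whose first and last $(n-1)$-dimensional marginals agree, and let $u\in\Delta_n$ be the uniform distribution. For $\pi\in\Delta_n$, let $h(\pi)$ be the conditional entropy of the last symbol given the others. The function $h$ is continuous and concave. It is the entropy rate of the {\em Markov extension} of $\pi$, the Markov chain of order $n-1$ with $n$-block distribution $\pi$. We have $h(P_{X^n})\ge H(\bX)$, with equality only if $\bX$ is the Markov extension of $P_{X^n}$.

\begin{proposition}[Grillenberger and Krengel \cite{GK76}] \label{prop:GK}
Suppose that the Markov extension of $\pi\in\Delta_n$ is mixing. Then every ergodic aperiodic process with entropy rate less than $h(\pi)$ has a copy on $\cX$ whose $n$-block distribution is $\pi$.
\end{proposition}

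%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Uniqueness of Information Spectrum} \label{sec:main}

We begin with the closure of an isomorphism class. The proof is in Section \ref{sec:closure}.

\begin{theorem}[Closure of an isomorphism class] \label{thm:closure}
Let $\bX$ be a process on $\cX$, and let $\bY$ be an aperiodic process with $\overline H(\bY)<\log|\cX|$. There are copies $\bY_k$ of $\bY$ on $\cX$ with $\bY_k\to\bX$ if and only if
\begin{align*}
F_{\bY}\preceq F_{\bX}.
\end{align*}
\end{theorem}

For example, let $\bX$ be a binary process with two equally likely components of entropies $0$ and $1$, and let $\bY$ be ergodic with entropy $1/2$. Then $\bX$ is a limit of copies of $\bY$, although Proposition \ref{prop:WH} excludes a homomorphism in either direction.

Next we identify the counterpart of Ornstein's finitely determined processes. The first of the following two definitions does not refer to ergodicity.

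\begin{definition}
A process $\bX$ is {\em spectrally finitely determined} if $\bar d(\bY_k,\bX)\to0$ for all processes $\bY_k$ on the same alphabet with $\bY_k\to\bX$ and $F_{\bY_k}\to F_{\bX}$.
\end{definition}

\begin{definition}
A process $\bX$ is a {\em regular mixture of B-processes} if $\bX=\int\bX_\tau\,dF_{\bX}(\tau)$, where $\bX_\tau$ is a B-process of entropy $\tau$ for almost every $\tau$.
\end{definition}

This is the notion of \cite{WH20} without the countability assumption. Every $F\in\cF$ is the spectrum of a regular mixture $\bB_F$: on a large enough alphabet, take $\bX_\tau$ i.i.d.\ with the marginal of entropy $\tau$ on the segment from a point mass to the uniform distribution. If $\bR$ is a Sturmian process, which is ergodic and aperiodic with zero entropy, then $\bR\times\bB_F$ is an aperiodic process with spectrum $F$.

\begin{theorem}[Spectrally finitely determined processes] \label{thm:FD}
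A process is spectrally finitely determined if and only if it is a regular mixture of B-processes. Two such processes are isomorphic if and only if they have the same information spectrum.
\end{theorem}

The proof is in Section \ref{sec:FD}. The new assertion is the first one; the second then follows from Ornstein's theorem by a selection argument as in \cite{KR81}. Combining the two theorems, we find what equality of spectra means for arbitrary aperiodic processes.

\begin{corollary} \label{cor:approx}
Let $\bX$ and $\bY$ be aperiodic, and let $\log|\cX|>\max\{\overline H(\bX),\overline H(\bY)\}$. Then $F_{\bX}=F_{\bY}$ if and only if $\inf\bar d(\bX',\bY')=0$, where $\bX'$ and $\bY'$ range over the copies of $\bX$ and $\bY$ on $\cX$.
\end{corollary}
\begin{IEEEproof}
If both spectra equal $F$, then copies of both processes converge to $\bB_F$ by Theorem \ref{thm:closure}, and the convergence holds in $\bar d$ by Theorem \ref{thm:FD}. The converse follows from \eqref{eq:dbar} and the uniform continuity of entropy.
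\end{IEEEproof}

We now come to the main result. A {\em class} is a collection of processes that contains all copies of its members, on all finite alphabets.

\begin{definition}
Let $J$ be a map from a class $\cC$ to a metric space that takes equal values on isomorphic processes. We call $J$ a {\em limit invariant} on $\cC$ if, for every alphabet, there are functions $J_n$ such that \eqref{eq:limit} holds for all $\bX\in\cC$ on that alphabet.
\end{definition}

Neither continuity nor measurability of $J_n$ is assumed. By Proposition \ref{prop:WH}, the spectrum is a limit invariant when distribution functions are given the L\'evy metric.

\begin{definition}
A map $g$ from a subset of $\cF$ to a metric space is {\em continuous from above} if $g(F_k)\to g(F)$ whenever $F_k$ and $F$ are in its domain, $F_k\to F$, and $F\preceq F_k$ for all $k$.
\end{definition}

\begin{theorem}[Characterization of limit invariants] \label{thm:limit}
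Let $J$ be an isomorphism invariant on the class of all aperiodic processes, with values in a metric space. The following are equivalent.
\begin{enumerate}
\item[(a)] $J$ is a limit invariant.
\item[(b)] For every alphabet there are estimators, based on the first $n$ symbols of $n$ independent sample paths, that converge to $J(\bX)$ almost surely for every aperiodic $\bX$ on that alphabet.
\item[(c)] $J(\bX)=g(F_{\bX})$ for a map $g$ on $\cF$ that is continuous from above.
\end{enumerate}
\end{theorem}

When no component has zero entropy, nothing is gained by asking for convergence on a smaller class, as long as the regular mixtures remain in it.

\begin{theorem}[Restricted classes] \label{thm:local}
Let $\cC$ be a class such that, for every $\bX\in\cC$, we have $F_{\bX}(0)=0$ and $\bB_{F_{\bX}}\in\cC$. Then every limit invariant on $\cC$ has the form $g(F_{\bX})$ with $g$ continuous from above.
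\end{theorem}

Both theorems are proved in Section \ref{sec:limit}. Theorem \ref{thm:local} applies even when $\cC$ consists of only two isomorphism classes, those of $\bX$ and $\bB_{F_{\bX}}$. It also applies to the class of all mixtures of B-processes of positive entropy. Hence the classification claimed in \cite{Sujan82} cannot be repaired by adding further limit invariants to the spectrum.

The quantities $\overline H$ and $\underline H$ are the optimal rates of fixed-length source coding and of intrinsic randomness, respectively \cite{HanBook}.

\begin{corollary} \label{cor:noformula}
None of $\overline H(\bX)$, $\underline H(\bX)$, and $F_{\bX}(\tau)$ for a fixed $\tau>0$ is a limit invariant, even on the class of regular mixtures of B-processes with $F_{\bX}(0)=0$.
\end{corollary}
\begin{IEEEproof}
Let $\delta_\tau$ denote the point mass at $\tau$. For $k\ge2$, the distributions
\begin{align} \label{eq:examples}
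\big(1-\tfrac1k\big)\delta_1+\tfrac1k\delta_2
\qquad\mbox{and}\qquad
\big(1-\tfrac1k\big)\delta_{1+1/k}+\tfrac1k\delta_{1/2}
\end{align}
have mean at least $1$. Thus they dominate $\delta_1$ by Jensen's inequality, and they converge to $\delta_1$. The first has $\overline H=2$ and the second has $\underline H=1/2$. For $F_{\bX}(\tau)$, use $\delta_{\tau+1/k}\to\delta_\tau$. Now apply Theorem \ref{thm:local}.
\end{IEEEproof}

Periodic components contribute only their weights.

\begin{corollary}
A limit invariant on the class of all processes is determined by the information spectrum and by the list, for each period, of the weights of the periodic components of that period.
\end{corollary}
\begin{IEEEproof}
Write $\bX=(1-\alpha)\bX_{\rm per}+\alpha\bX_{\rm ap}$, where $\bX_{\rm per}$ is carried by the periodic sequences and $\bX_{\rm ap}$ is aperiodic. The lists determine $\alpha$ and the isomorphism class of the periodic part. Suppose that $\alpha>0$. Then the lists and $F_{\bX}$ determine $F_{\bX_{\rm ap}}$. The map $\bZ\mapsto J((1-\alpha)\bX_{\rm per}+\alpha\bZ)$, with the two parts on disjoint alphabets, is a limit invariant of aperiodic $\bZ$. By Theorem \ref{thm:limit}, it depends only on $F_{\bZ}$.
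\end{IEEEproof}

\begin{remark}
Theorem \ref{thm:limit} is false for iterated limits. Let $T_{k,n}$ and $T'_{k,n}$ be the empirical $k$-block distributions of two independent samples from $P_{X^n}$. By the ergodic theorem,
\begin{align*}
\lim_{k\to\infty}\lim_{n\to\infty}\E\big[(1-k\|T_{k,n}-T'_{k,n}\|_1)_+\big]=\sum_\theta w(\{\theta\})^2.
\end{align*}
This invariant separates an ergodic process from a mixture of two distinct ergodic processes of the same entropy.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:closure}} \label{sec:closure}

All copies of $\bY$ have the same spectrum, so the ``only if'' part follows from the next lemma.

\begin{lemma} \label{lem:usc}
If $\bY_k\to\bX$, then $\limsup_kU_{\bY_k}(t)\le U_{\bX}(t)$ for every $t\ge0$.
\end{lemma}
\begin{IEEEproof}
Write $\bY_k=\alpha_k\bZ_k+(1-\alpha_k)\bZ'_k$, where $\bZ_k$ collects the components of entropy larger than $t$. Then $U_{\bY_k}(t)=\alpha_k(H(\bZ_k)-t)$. Pass to a subsequence that attains the upper limit and along which $\alpha_k$, $\bZ_k$, $\bZ_k'$ converge to $\alpha$, $\bZ$, $\bZ'$. Since $\bX=\alpha\bZ+(1-\alpha)\bZ'$, the ergodic decomposition $w_{\bZ}$ of $\bZ$ satisfies $\alpha w_{\bZ}\le w$. The upper semicontinuity of entropy now gives
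\begin{align*}
\limsup_kU_{\bY_k}(t)\le\alpha(H(\bZ)-t)=\alpha\int(H(\bX_\theta)-t)\,dw_{\bZ}(\theta)\le U_{\bX}(t).
\end{align*}
\end{IEEEproof}

For the ``if'' part we construct copies component by component. The following lemma assembles them.

\begin{lemma} \label{lem:glue}
Let $\mathcal D$ be a Borel set of pairs $(\xi,\bZ)$, where $\bZ$ is an ergodic process on $\cX$, in which no $\bZ$ is paired with two different $\xi$. Suppose that $v$-almost every $\xi$ is paired with some copy of $\bY_\xi$. Then such copies $\bZ_\xi$ can be chosen measurably, in such a way that $\int\bZ_\xi\,dv(\xi)$ is a copy of $\bY$.
\end{lemma}
\begin{IEEEproof}
A stationary joining $\lambda$ of two processes $\bY'$ and $\bZ$ is the graph of an isomorphism if and only if $H_\lambda(Z_0|\bY')=H_\lambda(Y'_0|\bZ)=0$. These conditional entropies are decreasing limits of continuous functions of $\lambda$. Hence the pairs $(\xi,\lambda)$ for which $\lambda$ is the graph of an isomorphism from $\bY_\xi$ to a process paired with $\xi$ form a Borel set. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris} gives a selection $\xi\mapsto\lambda_\xi$ that is Borel on a set of full measure. Let $\bZ_\xi$ be the second marginal of $\lambda_\xi$, and let $\lambda=\int\lambda_\xi\,dv(\xi)$.

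Under $\lambda$, the word frequencies of the first coordinate determine $\xi$. Those of the second coordinate determine $\bZ_\xi$, and hence $\xi$ as well. Therefore each of the two conditional entropies of $\lambda$ is the average of the corresponding entropies of $\lambda_\xi$, which are zero.
\end{IEEEproof}

For later use we need copies whose block distributions can be perturbed at every length.

\begin{definition}
An ergodic process $\bZ$ on $\cX$ is {\em flexible} if, for every $m\ge2$, the distribution $P_{Z^m}$ is strictly positive and $h(P_{Z^m})>H(\bZ)$. A process is flexible if almost all of its components are.
\end{definition}

We use the following signed measure on $\cX^N$, for $N\ge3$:
\begin{align*}
\sigma_N:=\delta_{0^N}+\delta_{10^{N-2}1}-\delta_{0^{N-1}1}-\delta_{10^{N-1}}.
\end{align*}
Its first and last $(N-1)$-dimensional marginals vanish.

\begin{lemma} \label{lem:ergodic}
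Let $\pi\in\Delta_n$ be strictly positive, and let $\bY$ be ergodic and aperiodic with $H(\bY)<h(\pi)$. Then $\bY$ has a flexible copy on $\cX$ whose $n$-block distribution is $\pi$.
\end{lemma}
\begin{IEEEproof}
A measurable map $\alpha:\cY^{\mathbb Z}\to\cX$ defines a stationary coding of $\bY$. Call $\alpha$ a {\em generator} if this coding is an isomorphism. The maps $\alpha$ form a complete metric space under the distance $\Pr(\alpha\ne\alpha')$. The generators form a $G_\delta$ set, because the conditional entropy of $Y_0$ given the coded process is upper semicontinuous in $\alpha$. Call a generator {\em admissible} if its process has $n$-block distribution $\pi$ and has a forbidden word, that is, a word of probability zero.

{\em Step 1: an admissible generator exists.} For $N>n$, let $\pi_N$ be the $N$-block distribution of the Markov extension of $\pi$. Put
\begin{align*}
\pi'=\pi_N-t\sigma_N,\qquad t=\min\{\pi_N(0^N),\pi_N(10^{N-2}1)\}.
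\end{align*}
Then $\pi'\in\Delta_N$ has $n$-block marginal $\pi$. It vanishes on one or both of the words $0^N$ and $10^{N-2}1$, and nowhere else. Only the transition probabilities out of two states have changed, and the probabilities of these states tend to zero as $N\to\infty$. Hence $h(\pi')>H(\bY)$ for large $N$.

The Markov extension of $\pi'$ is mixing. Indeed, every state leads to $1^{N-1}$ by appending ones, except that $10^{N-2}$ must first be followed by a zero. From $1^{N-1}$ every state is reached by spelling it, except that $0^{N-2}1$ is reached through $0^{N-1}$. There is a loop at $1^{N-1}$. Proposition \ref{prop:GK} now gives an admissible generator.

{\em Step 2: for every $m$, arbitrarily close to an admissible $\alpha$ there is an admissible $\alpha'$ under which all words of length $m$ have positive probability.} Let $b$ be a forbidden word of $\alpha$, and let $c$ be a word that contains $b$ and all words of length $m$. Since $\pi$ is strictly positive, the ergodic theorem gives a word $W=W_1W_2W_3$ of positive probability such that $|W_1|=|W_3|=|b|$ and every word of length $n$ occurs more than $|c|+n$ times in $W_2$.

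View $W_2$ as a walk in the de Bruijn graph, whose vertices and edges are the words of length $n-1$ and $n$. Let $s$ be its initial vertex. The word $scs$ is a closed walk with $|c|+n-1$ edges. Remove these edges, with multiplicity, from those of $W_2$. Every edge is still present, and the differences between in-degrees and out-degrees are unchanged. So the remaining edges form an Euler walk with the same endpoints as $W_2$. The closed walk followed by this Euler walk spells a word $W_2'$ containing $c$. It has the same length as $W_2$, the same first and last $n-1$ symbols, and the same number of occurrences of each word of length $n$.

Let $M>3|W|$. By aperiodicity, the event that $W$ starts at time $0$ has a subset $A$ of positive probability whose return times are at least $M$. Define $\alpha'$ by replacing $W$ with $W'=W_1W_2'W_3$ at every visit to $A$. Then $\Pr(\alpha\ne\alpha')\le|W|/M$, the frequencies of words of length $n$ are unchanged, and $c$ has positive probability.

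In the new process, every occurrence of $b$ meets an inserted $W_2'$, and so it lies inside an inserted $W'$. Conversely, every inserted $W'$ contains $b$. The occurrences of $b$ therefore form clusters of diameter at most $|W|$ that are more than $2|W|$ apart, and the first occurrence in each cluster is at a fixed position in $W'$. Thus the new process determines the visits to $A$, the replacements can be undone, and $\alpha'$ is a generator. The word $b$ repeated $|W|+1$ times is forbidden, so $\alpha'$ is admissible.

{\em Step 3: passing to the limit.} Let $O_m$ be the open set of maps whose $m$-block distribution $\rho$ is strictly positive with $h(\rho)>H(\bY)$. The generator $\alpha'$ of Step 2 belongs to $O_m$. Otherwise its process would be the Markov extension of a strictly positive distribution, which has no forbidden word. Write the set of generators as $\bigcap_{m\ge2}G_m$ with $G_m$ open. By Steps 1 and 2, we can choose nested closed balls, with radii tending to zero and admissible centers, such that the $m$th ball lies in $O_m\cap G_m$. Their common point is a generator with $n$-block distribution $\pi$, and its process is flexible.
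\end{IEEEproof}

\begin{lemma} \label{lem:realize}
Let $\bY$ be aperiodic, and let $\xi\mapsto\pi_\xi\in\Delta_n$ be measurable. Suppose that, for almost every $\xi$, $\pi_\xi$ is strictly positive and $h(\pi_\xi)>H(\bY_\xi)$. Then $\bY$ has a flexible copy on $\cX$ whose $n$-block distribution is $\int\pi_\xi\,dv(\xi)$.
\end{lemma}
\begin{IEEEproof}
Different components must receive different copies, so we record $\xi$ in the $(n+1)$-block distribution. Let $\iota$ be a Borel injection of the parameter space into $[0,1)$, and let $\bar\pi_\xi$ be the $(n+1)$-block distribution of the Markov extension of $\pi_\xi$. Let $j(\xi)$ be the least positive integer $j$ such that, for all $t\in[0,2^{1-j}]$, the distribution $\bar\pi_\xi-t\sigma_{n+1}$ is strictly positive and $h(\bar\pi_\xi-t\sigma_{n+1})>H(\bY_\xi)$. Put
\begin{align*}
t_\xi=2^{-j(\xi)}(1+\iota(\xi)),\qquad \pi_\xi^+=\bar\pi_\xi-t_\xi\sigma_{n+1}.
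\end{align*}
The $n$-block marginal of $\pi^+_\xi$ is $\pi_\xi$. Thus $\pi_\xi^+$ determines $\bar\pi_\xi$, then $t_\xi$, and then $\xi$. Pair each $\xi$ with all flexible ergodic processes whose $(n+1)$-block distribution is $\pi_\xi^+$. By Lemma \ref{lem:ergodic}, the hypotheses of Lemma \ref{lem:glue} hold, and the claim follows.
\end{IEEEproof}

Now suppose that $F_{\bY}\preceq F_{\bX}$, and take the coupling \eqref{eq:coupling}. For $n\ge2$ and $0<\eta<1$, put
\begin{align*}
\pi_\xi=(1-\eta)\E[P_{X_\theta^n}\,|\,\xi]+\eta u.
\end{align*}
This distribution is strictly positive. By the concavity of $h$ and the assumption on $\overline H(\bY)$,
\begin{align*}
h(\pi_\xi)\ge(1-\eta)\E[H(\bX_\theta)\,|\,\xi]+\eta\log|\cX|>H(\bY_\xi).
\end{align*}
Lemma \ref{lem:realize} gives a copy of $\bY$ with $n$-block distribution $(1-\eta)P_{X^n}+\eta u$. Taking $\eta=1/n$ and $n\to\infty$ completes the proof. \qedhere

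%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:FD}} \label{sec:FD}

Let $F=F_{\bX}$. Suppose first that $\bX=\int\bX_\tau\,dF(\tau)$ is a regular mixture of B-processes, and let $\bY_k\to\bX$ and $F_{\bY_k}\to F$. It suffices to find a subsequence along which $\bar d(\bY_k,\bX)\to0$.

Let $\nu_k$ be a random ergodic component of $\bY_k$. By compactness and the Skorokhod representation theorem, we may assume that, along a subsequence, $(H(\nu_k),\nu_k)$ converges almost surely to a pair $(T,\nu)$. Here $T\sim F$, and $\nu$ is a random process, not yet known to be ergodic, whose mean is $\bX$. Upper semicontinuity gives $H(\nu)\ge T$. Since $\E[H(\nu)]=H(\bX)=\E[T]$, we have $H(\nu)=T$ almost surely.

Given $(T,\nu)$, draw an ergodic component $\nu'$ of $\nu$. By the uniqueness of the ergodic decomposition, $\nu'$ is distributed as a random component of $\bX$. Hence $H(\nu')$ and $T$ have the same distribution, while $\E[H(\nu')\,|\,T,\nu]=T$. It follows that
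\begin{align*}
\E[(H(\nu')-T)^2]=\E[H(\nu')^2]-\E[T^2]=0.
\end{align*}
By regularity, $\nu'=\bX_T$ almost surely, and therefore $\nu=\bX_T$. Thus, almost surely, the ergodic processes $\nu_k$ converge to the B-process $\bX_T$ in block distributions and in entropy. Proposition \ref{prop:Ornstein} and \eqref{eq:dbar} give
\begin{align*}
\bar d(\bY_k,\bX)\le\E[\bar d(\nu_k,\bX_T)]\to0.
\end{align*}

Conversely, suppose that $\bX$ is spectrally finitely determined. Let $\bar{\bX}_\tau$ be the conditional mean of $\bX_\theta$ given $H(\bX_\theta)=\tau$. It has entropy $\tau$ for almost every $\tau$. Let $\bY_{k,\tau}$ be the Markov extension of $(1-\frac1k)P_{\bar X_\tau^k}+\frac1ku$. This is a mixing Markov chain, and hence a B-process. As $k\to\infty$, we have $\bY_{k,\tau}\to\bar{\bX}_\tau$. We also have $H(\bY_{k,\tau})\to\tau$, where the lower bound follows from the concavity of $h$ and the upper bound from upper semicontinuity.

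Consequently, $\bY_k=\int\bY_{k,\tau}\,dF(\tau)$ satisfies $\bY_k\to\bX$ and $F_{\bY_k}\to F$, and so $\bar d(\bY_k,\bX)\to0$. By \eqref{eq:dbar}, there are random variables $\theta\sim w$ and $T_k\sim F$ with
\begin{align} \label{eq:close}
\E[\bar d(\bX_\theta,\bY_{k,T_k})]\to0.
\end{align}
Along a subsequence the convergence is almost sure, so almost every $\bX_\theta$ is a B-process by Proposition \ref{prop:Ornstein}.

It remains to prove regularity. Put $T=H(\bX_\theta)$. From \eqref{eq:close} and the uniform continuity of entropy, $T_k-T\to0$ in probability. Fix a word $x^n$ and let $\psi(\tau)=P_{\bar X^n_\tau}(x^n)$. For $k\ge n$,
\begin{align*}
|P_{X_\theta^n}(x^n)-\psi(T_k)|\le n\,\bar d(\bX_\theta,\bY_{k,T_k})+1/k.
\end{align*}
Since $T_k$ and $T$ both have distribution $F$, approximating $\psi$ in $L^1(dF)$ by continuous functions shows that $\psi(T_k)-\psi(T)\to0$ in probability. Hence $P_{X^n_\theta}(x^n)=\psi(T)$ almost surely. As the word was arbitrary, $\bX_\theta=\bar{\bX}_T$ almost surely, and $\bX$ is a regular mixture.

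Finally, let $\bX$ and $\bY$ be regular mixtures of B-processes with the same spectrum. Their components $\bX_\tau$ and $\bY_\tau$ are isomorphic for almost every $\tau$ by Proposition \ref{prop:Ornstein}. Lemma \ref{lem:glue}, with $\bY_\tau$ paired with $\bX_\tau$, shows that $\bX$ is a copy of $\bY$. The converse is contained in Proposition \ref{prop:WH}. \qedhere

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorems \ref{thm:limit} and \ref{thm:local}} \label{sec:limit}

Because the functions $J_n$ may be discontinuous, the approximation in Theorem \ref{thm:closure} is not enough. We need to change the isomorphism class while keeping a block distribution exactly.

\begin{lemma} \label{lem:exact}
Let $L<\log|\cX|$, let $\bX$ be a flexible process on $\cX$, and let $n\ge2$. There is $\delta>0$ with the following property. Every aperiodic $\bY$ that satisfies $\overline H(\bY)\le L$ and
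\begin{align*}
F_{\bY}\preceq F_{\bX}\qquad\mbox{or}\qquad\|F_{\bY}-F_{\bX}\|\le\delta
\end{align*}
has a flexible copy on $\cX$ whose $n$-block distribution is $P_{X^n}$.
\end{lemma}
\begin{IEEEproof}
Let $\pi=P_{X^n}$. By flexibility, there are $s>0$ and a set $A$ with $w(A)>0$ such that
\begin{align*}
\pi'_\theta:=P_{X^n_\theta}+s\,\mathbf 1[\theta\in A]\,(\pi-u)
\end{align*}
belongs to $\Delta_n$ and satisfies $h(\pi'_\theta)\ge H(\bX_\theta)$ for almost every $\theta$. With $\eta=sw(A)/(1+sw(A))$, we have
\begin{align} \label{eq:split}
\pi=(1-\eta)\int\pi'_\theta\,dw(\theta)+\eta u.
\end{align}
Put $c=\eta(\log|\cX|-L)/2$. By uniform continuity, choose $0<r<\eta|\cX|^{-n}$ such that $h$ changes by less than $c$ between points of $\Delta_n$ at $\ell^1$-distance at most $r$. Let $\delta=cr/4$.

Under either hypothesis on $\bY$, there is a coupling of $\theta$ and $\xi$ for which
\begin{align*}
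D_\xi:=\big(H(\bY_\xi)-\E[H(\bX_\theta)\,|\,\xi]\big)_+
\end{align*}
has mean at most $\delta$. In the first case we use \eqref{eq:coupling}. In the second we use a coupling with $\E|H(\bY_\xi)-H(\bX_\theta)|\le\delta$ and Jensen's inequality. By Markov's inequality, the set $B=\{\xi:D_\xi>c\}$ has measure $\beta\le r/4$.

Put $\rho_\xi=(1-\eta)\E[\pi'_\theta\,|\,\xi]+\eta u$. By \eqref{eq:split}, its mean is $\pi$. For $\xi\notin B$, concavity gives
\begin{align} \label{eq:margin}
h(\rho_\xi)\ge(1-\eta)(H(\bY_\xi)-c)+\eta\log|\cX|\ge H(\bY_\xi)+c.
\end{align}
Define
\begin{align*}
\pi_\xi=
\begin{cases}
u & \xi\in B,\\
\rho_\xi+\dfrac1{1-\beta}\displaystyle\int_B(\rho_{\xi'}-u)\,dv(\xi') & \xi\notin B.
\end{cases}
\end{align*}
The mean of $\pi_\xi$ is again $\pi$. The correction term has $\ell^1$-norm at most $2\beta/(1-\beta)\le r$, and $\rho_\xi\ge\eta u$. Hence every $\pi_\xi$ is a strictly positive element of $\Delta_n$. We have $h(\pi_\xi)>H(\bY_\xi)$, by \eqref{eq:margin} off $B$ and because $\log|\cX|>L$ on $B$. Lemma \ref{lem:realize} completes the proof.
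\end{IEEEproof}

\subsection{Theorem \ref{thm:local} and the implication (a)$\Rightarrow$(c)}

Let $J$ be a limit invariant on $\cC$, where $\cC$ is either the class of all aperiodic processes or a class as in Theorem \ref{thm:local}. In both cases the members of $\cC$ are aperiodic. Let $\bX,\bX_1,\bX_2,\ldots\in\cC$ satisfy $F:=F_{\bX}\preceq F_{\bX_k}$ and $F_{\bX_k}\to F$. We prove that $J(\bX_k)\to J(\bX)$. Applied to constant sequences, this shows that $J$ is a function of the spectrum. Applied to general sequences, it shows that this function is continuous from above.

Suppose the contrary. After passing to a subsequence, the distance between $J(\bX_k)$ and $J(\bX)$ is at least $3\varepsilon>0$ for all $k$. Let $L$ bound the supports of all the spectra, and fix an alphabet $\cX$ with $\log|\cX|>L$. Put $\bB=\bX$ in the first case and $\bB=\bB_F$ in the second.

We construct flexible processes $\bZ_1,\bZ_2,\ldots$ on $\cX$ and integers $2\le n_1<n_2<\cdots$ such that $\bZ_{j+1}$ and $\bZ_j$ have the same $n_j$-block distribution. The process $\bZ_j$ is a copy of $\bX$, of some $\bX_k$, or of $\bB$, according as $j\equiv1$, $2$, or $0$ modulo $3$. Lemma \ref{lem:realize} with $\pi_\xi=u$ supplies $\bZ_1$. Given $\bZ_j$, choose $n_j$ so large that the following conditions hold.
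\begin{enumerate}
\item[(i)] $J_{n_j}(P_{Z_j^{n_j}})$ is within $\varepsilon$ of $J(\bZ_j)$.
\item[(ii)] The words of length $n_j$ that have a period at most $j$ have total probability less than $1/j$ under $\bZ_j$.
\item[(iii)] The distribution of the normalized self-information of $Z_j^{n_j}$ is within $1/j$ of $F_{\bZ_j}$ in the L\'evy metric.
\item[(iv)] In the second case, if $3$ divides $j$, there is $\delta_j>0$ such that $\bar d(\bY,\bZ_j)<1/j$ for every $\bY$ on $\cX$ with $\|P_{Y^{n_j}}-P_{Z_j^{n_j}}\|_1<\delta_j$ and $\|F_{\bY}-F\|<\delta_j$.
\end{enumerate}
Condition (i) can be met because $\bZ_j\in\cC$, condition (ii) by aperiodicity, and condition (iii) by Proposition \ref{prop:WH}. For (iv), a copy of $\bB_F$ is again a regular mixture of B-processes, so it is spectrally finitely determined by Theorem \ref{thm:FD}.

Then Lemma \ref{lem:exact} supplies $\bZ_{j+1}$. To pass from $\bX$ to $\bX_k$, take $k$ so large that $\|F_{\bX_k}-F\|\le\delta$. To pass from $\bX_k$ to $\bB$ and from $\bB$ to $\bX$, use $F\preceq F_{\bX_k}$ and $F\preceq F$.

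The distributions $P_{Z_j^{n_j}}$ are consistent and stationary, so they are the block distributions of a process $\bZ$. We check that $\bZ\in\cC$. By (ii), $\bZ$ is aperiodic, which settles the first case. In the second case, (iii) along the multiples of $3$ and Proposition \ref{prop:WH} give $F_{\bZ}=F$. Let $\bY_i\to\bZ$ and $F_{\bY_i}\to F$. For $j$ divisible by $3$, condition (iv) applies both to $\bZ$ and to $\bY_i$ with $i$ large, and hence $\limsup_i\bar d(\bY_i,\bZ)\le2/j$. Thus $\bZ$ is spectrally finitely determined. By Theorem \ref{thm:FD} it is a copy of $\bB_F$, and so $\bZ\in\cC$.

It follows that $J_n(P_{Z^n})$ converges. But by (i), its values at $n_j$ and $n_{j+1}$ are at least $\varepsilon$ apart whenever $j\equiv1$ modulo $3$. This is a contradiction.

\subsection{The implication (c)$\Rightarrow$(b)}

Fix an alphabet $\cX$. For large $n$, let $k_n=\lceil\log\log n\rceil$, and let $\hat P_n$ be the empirical distribution of the first $k_n$ symbols of the $n$ sample paths. Put
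\begin{align*}
\hat U_n(t)=\sup\big\{U_{\bY}(t):\ \bY\mbox{ is a process on }\cX,\ \|P_{Y^{k_n}}-\hat P_n\|_1\le n^{-1/3}\big\},
\end{align*}
with $\sup\emptyset=0$. This function is convex, nonincreasing and $1$-Lipschitz, and it vanishes for $t\ge\log|\cX|$. Hence $\hat U_n=U_{\hat F_n}$ for a distribution function $\hat F_n$ supported in $[0,\log|\cX|]$; namely, $\hat F_n$ is one plus the right derivative of $\hat U_n$. The estimator is $g(\hat F_n)$.

Since $|\cX|^{k_n}$ is bounded by a power of $\log n$, Hoeffding's inequality and the Borel--Cantelli lemma show that, almost surely, $\|P_{X^{k_n}}-\hat P_n\|_1\le n^{-1/3}$ for all large $n$. On this event, $\hat U_n\ge U_{\bX}$ for large $n$, that is, $F_{\bX}\preceq\hat F_n$. Moreover, any sequence of processes $\bY_n$ allowed in the successive suprema converges to $\bX$. Lemma \ref{lem:usc} therefore gives $\hat U_n\to U_{\bX}$ pointwise. Pointwise convergence of convex functions implies convergence of the derivatives where the limit is differentiable, so $\hat F_n\to F_{\bX}$. Continuity from above gives $g(\hat F_n)\to g(F_{\bX})$.

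\subsection{The implication (b)$\Rightarrow$(a)}

We may assume that the metric $d$ on the target space is bounded. The $n$th estimator $\hat J_n$ has a finite range, and its distribution depends only on $P_{X^n}$. Let $J_n(P_{X^n})$ be a point $y$ of this range that minimizes $\E[d(\hat J_n,y)]$. By (b), $e_n:=\E[d(\hat J_n,J(\bX))]\to0$. Some point of the range is within $e_n$ of $J(\bX)$, so the minimum is at most $2e_n$. Hence $d(J_n(P_{X^n}),J(\bX))\le3e_n\to0$. \qedhere

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Additive Invariants} \label{sec:additive}

The entropy rate is a limit invariant, it does not increase under homomorphisms, and it is additive under independent products. Theorem \ref{thm:limit} allows us to list all invariants with these properties. For a distribution function $F$ with bounded support and real $s\ne0$, let
\begin{align*}
K_s(F):=\frac1s\ln\int e^{s\tau}\,dF(\tau).
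\end{align*}
Let $K_0(F)$ be the mean, and let $K_{-\infty}(F)$ and $K_{\infty}(F)$ be the smallest and largest points of the support. We use the following theorem of Mu, Pomatto, Strack and Tamuz \cite[Theorem 1]{MPST24}. Suppose that a real function of boundedly supported distributions on $\mathbb R$ is monotone under stochastic dominance, is additive under convolution, and takes the value $c$ at $\delta_c$. Then it equals $\int K_s\,dm(s)$ for a probability measure $m$ on $[-\infty,\infty]$.

\begin{corollary} \label{cor:additive}
Let $J$ be a real function on the class of all aperiodic processes that takes the value $1$ at the fair coin process. Then $J$ is a limit invariant that does not increase under homomorphisms and is additive under independent products if and only if
\begin{align*}
J(\bX)=\int_{\mathbb R}K_s(F_{\bX})\,dm(s)
\end{align*}
for a probability measure $m$ on $\mathbb R$.
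\end{corollary}
\begin{IEEEproof}
Self-information is additive for independent processes, so the spectrum of a product is the convolution of the spectra. The displayed expression is therefore additive. It is monotone by Proposition \ref{prop:WH}. By dominated convergence it is continuous along every sequence $F_k\to F$, and so it is a limit invariant by Theorem \ref{thm:limit}.

Conversely, let $J$ have the three properties. By Theorem \ref{thm:limit}, $J(\bX)=g(F_{\bX})$, and $g$ is additive under convolution. To check monotonicity, let $F\le G$ pointwise, and couple $A\sim F$ and $B\sim G$ so that $A\ge B$. Let $\mathbf I_\tau$ be the i.i.d.\ process of entropy $\tau$ used in the definition of $\bB_F$. The aperiodic mixture $\E[\bR\times\mathbf I_B\times\mathbf I_{A-B}]$ has spectrum $F$, and deleting its last coordinate gives an aperiodic process with spectrum $G$. Hence $g(F)\ge g(G)$.

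Additivity, monotonicity and the normalization give $g(\delta_c)=c$ for $c\ge0$. Thus $g$ extends by translation to all boundedly supported distributions on $\mathbb R$, and the cited theorem gives $g=\int K_s\,dm(s)$ with $m$ on $[-\infty,\infty]$. Continuity from above along the two sequences in \eqref{eq:examples} forces $m(\{\infty\})=0$ and $m(\{-\infty\})=0$, respectively.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion} \label{sec:discussion}

Together with \cite{WH20}, our results give the information spectrum the three properties that the entropy has for ergodic processes. It is an invariant, it is complete on the spectrally finitely determined processes, and it determines every limit invariant of aperiodic processes. The feature with no ergodic counterpart is the presence of two orders on spectra. Homomorphisms respect the pointwise order, whereas limits of copies are described by the increasing convex order; the two agree on point masses.

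The hypotheses of Theorems \ref{thm:closure} and \ref{thm:limit}, and the definition of spectrally finitely determined processes, do not involve the ergodic decomposition, but our proofs use it. The problem raised in \cite{WH20} of constructing isomorphisms with little use of ergodicity is therefore not settled here. Theorem \ref{thm:FD} identifies a hypothesis from which such a construction could start. We have also used the finiteness of the alphabet, through compactness and the upper semicontinuity of entropy, and we leave countable alphabets open.

\end{document}
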